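# Compiling Functional Constraints with Several Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable substitution solves a binary constraint satisfaction problem when one variable, a *root*, determines all the others through functional constraints. With $r$ roots and domain size $d$, it leaves a search space of size $d^r$. We ask how large a circuit of unions and Cartesian products is needed to represent all solutions of such a problem. When every constraint is functional, the worst-case exponent of $d$ is $r/3$, up to an absolute additive constant $C$. For fixed $r$, a circuit that supports exact counting can be built in time $O((n+e)d^{r/3+C})$, where $n$ and $e$ are the numbers of variables and constraints. For each $r\ge3$ and infinitely many $d$, some problem requires more than $d^{r/3}$ gates. Known decomposition bounds give the exponent $r/2$. If there are also non-functional constraints, and $k\le r-3$ of the roots reach a variable of each of them, the exponent is $k+(r-k)/3$ up to an additive constant. We also show that the largest submodular width of a hypergraph with $r$ edges is $r/3+O(1)$.

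## 1 Introduction

A constraint is functional when the value of one of its variables leaves at most one value for the other. Such constraints arise from equations and from parameter passing in constraint logic programs. They also arise when a table constraint is encoded by a variable ranging over its rows. A *root set* of a Constraint Satisfaction Problem (CSP) is a set of variables from which all others can be reached through functional constraints.

Zhang and Yap (2010) showed that variable substitution completely solves a CSP with a single root. With $r$ roots, both substitution and the earlier method of David (1995) reduce the task to a CSP on the roots, whose search space has size $d^r$. The new constraints are in general not functional, and the reduced problem is handed to a general solver.

If all the original constraints were functional, however, the reduced problem is far from arbitrary. Each of its constraints says that a function of one root equals a function of another. If these functions reveal much about the roots, instantiating some roots shrinks the domains of the rest. If they reveal little, many instantiations lead to the same subproblem. How much can always be gained from these two effects together?

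We answer this question for *compilation*, the task of representing all solutions by a circuit of unions and Cartesian products. Bucket elimination, and exhaustive search with caching and decomposition, can be recorded in this form (Dechter 1999; Huang and Darwiche 2007). The size of the smallest circuit thus limits all these methods at once. Fractional edge covers give circuits with exponent $r/2$ (see Section 7).

We show that the right exponent is $r/3+O(1)$. Our algorithm splits the domains of the roots into parts. For each choice of parts, it eliminates the roots from both ends of a suitable ordering. The matching lower bound comes from a linear code whose solution set cannot be compressed at all: every circuit needs a separate gate for each solution. The results are asymptotic. The additive constant in the upper bound is large, and the lower bound concerns circuits rather than arbitrary decision procedures.

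Section 2 gives the background. Section 3 presents the algorithm, and Section 4 proves that a suitable ordering always exists. The lower bound is in Section 5. Section 6 treats non-functional and non-binary constraints. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

A binary CSP has a set $N$ of $n$ variables, domains of size at most $d$, where $d\ge2$, and $e$ binary constraints. A constraint $c_{ij}$ is *functional on* $j$ if each value of $i$ has at most one support in the domain of $j$. We assume that this support can be found, and that a pair can be tested against any constraint, in constant time. Each constraint functional on $j$ gives an arc from $i$ to $j$. We write $N_v$ for the set of variables reachable from $v$, including $v$, and put $N(S)=\bigcup_{v\in S}N_v$.

**Definition 1** (David 1995). A *root set* is a set $R$ of variables with $N(R)=N$. A CSP is *strictly functional* if each constraint is functional on at least one of its variables.

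Throughout, a root set $R$ is given and $r=|R|$. The *table* $T_v$ of a root $v$ consists of the instantiations of $N_v$ that satisfy all constraints inside $N_v$. Its members are called *rows*. Two instantiations *agree* if they are equal on their common variables.

**Property 1.** Each $T_v$ has at most $d$ rows and can be computed in time $O((n+e)d)$. The solutions of a strictly functional CSP are exactly the unions of pairwise agreeing rows, one from each table.

*Proof.* The value of $v$ determines a row by propagation along the arcs. A constraint $c_{ij}$ functional on $j$ lies inside $N_v$ for any root $v$ that reaches $i$. ∎

**Definition 2.** A *circuit* is a directed acyclic graph with one output gate, in which each gate computes a set of instantiations of certain variables.

- An *input* gate assigns one value to one variable.
- A *product* gate computes the Cartesian product of two children with disjoint sets of variables.
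- A *union* gate computes the union of two children with the same set of variables.

A circuit is *deterministic* if all its unions are disjoint. A circuit *for* a CSP computes its solution set at the output. An unsatisfiable CSP is represented by the empty circuit.

These are the d-representations of Olteanu and Závodný (2015), a multi-valued form of DNNF. One pass over a deterministic circuit counts the solutions or finds the least sum of unary costs.

A *polymatroid* is a monotone submodular set function that is zero on the empty set. In particular, it is subadditive. The joint entropy of subsets of a family of random variables is a polymatroid. We abbreviate $X\cup\{u\}$ to $X+u$ and $X\setminus\{u\}$ to $X-u$. Constants in $O(\cdot)$ are absolute, while those in $O_r(\cdot)$ may depend on $r$.

## 3 An Elimination Algorithm for the Roots

We first split the tables so that the effect of instantiating roots can be described by a few numbers.

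For $S\subseteq R$, two rows of $T_v$ are in the same *$S$-class* if they are equal on $N_v\cap N(S)$. Thus $R$-classes are single rows. For a nonempty $T\subseteq T_v$ and $S\subseteq S'\subseteq R$, let $M_T(S,S')$ be the largest number of $S'$-classes of $T$ within one $S$-class. The next proposition adapts the splitting technique of Marx (2013).

**Proposition 1.** In time $O_r(nd^2)$, each table can be partitioned into at most $2^{2r3^r}$ parts with the following property. For each part $T$ there is a polymatroid $s:2^R\to[0,1]$ such that
$$M_T(S,S')\le d^{\,s(S')-s(S)+2/r}\qquad\text{for all }S\subseteq S'\subseteq R. \tag{1}$$

*Proof.* Put $Q=d^{1/r}$, and let $n_S=M_T(\emptyset,S)$ be the number of $S$-classes of the current part $T$. Suppose that $M_T(S,S')>Qn_{S'}/n_S$ for some $S\subseteq S'$. Split $T$ in two, according to whether the $S$-class of a row contains more than $\sqrt Q\,n_{S'}/n_S$ of the $S'$-classes. Both pieces are nonempty.

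In the piece with the large classes, $M(\emptyset,S)$ has dropped by a factor of at least $\sqrt Q$. In the other piece, $M(S,S')$ has dropped by at least this factor. None of the $3^r$ numbers $M(\cdot,\cdot)$ increases when rows are deleted, and each lies between $1$ and $d$. Hence repeated splitting stops within depth $2r3^r$. Classes can be computed by sorting, which gives the time bound.

In a final part, $M_T(S,S')\le Qn_{S'}/n_S$ for all $S\subseteq S'$. Let $s(S)$ be the entropy, to base $d$, of the $S$-class of a uniformly random row. Taking $S'=R$ shows that each $S$-class has probability at most $Q/n_S$. Therefore $n_S/Q\le d^{s(S)}\le n_S$, and (1) follows. ∎

Choosing one part from each table gives a subproblem. The solution sets of the subproblems partition the original solution set. In a subproblem, each root $v$ has a polymatroid $s_v$. Informally, $s_v(S)$ measures how much the roots in $S$ reveal about $v$.

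**Definition 3.** Let $s_v:2^R\to[0,1]$, for $v\in R$, be polymatroids. A *plan* is a partition of $R$ into a set $F$ of *pinned* roots and two sequences $A$ and $B$. Put
$$U=R\setminus F,\qquad t_v(S)=s_v(F\cup S)-s_v(F).$$
For a prefix $X=(v_1,\dots,v_j)$ of $A$ or of $B$, define
$$w(X)=\sum_{i=1}^j\bigl(1-s_{v_i}(F\cup\{v_1,\dots,v_{i-1}\})\bigr),\qquad J(X)=\sum_{v\in U\setminus X}t_v(X).$$
The *cost* of $X$ is $\min\{w(X),J(X)\}$. The *width* of the plan is $|F|$ plus the largest cost of a prefix.

Up to an additive constant, $w(X)$ bounds the exponent of the number of ways to instantiate $X$. Likewise, $J(X)$ bounds the exponent of the number of different subproblems that these instantiations leave.

**Example 1.** Let $s_v(S)=\min\{1,\sigma|S|/r\}$ with $0\le\sigma\le2$, and let $F=\emptyset$. A prefix with $r/2$ roots has $w=r/2-\sigma r/8+O(1)$ and $J=\sigma r/4$. The smaller of the two is largest near $\sigma=4/3$, where both are $r/3+O(1)$.

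The algorithm in Figure 1 executes a plan. Suppose the rows of the pinned roots have been chosen, and the rows of other tables that disagree with them have been deleted. A *partial solution* on a prefix $X$ is a choice of pairwise agreeing rows for $X$ such that every table $T_v$ with $v\in U\setminus X$ has a row agreeing with them. Its *state* is its restriction to $N(X)\cap N(U\setminus X)$.

```
algorithm Two_Sided_Elimination(tables, plan (F, A, B))
1. for each choice α of pairwise agreeing rows for F {
2.    temporarily delete the rows that disagree with α;
3.    for each of the sequences A and B, starting from the empty state
4.       for each root v of the sequence, in order
5.          extend every state by every row of the table of v,
            keep the partial solutions, and merge equal states;
6.    combine α with each pair of equal final states of A and B;
   }
7. return the union of the results of line 6;
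```
*Figure 1: Compiling a subproblem according to a plan.*

**Proposition 2.** If the tables of a subproblem satisfy (1) and the plan has width $\omega$, then `Two_Sided_Elimination` builds a deterministic circuit for the subproblem in time $O_r(nd^{\omega+5})$.

*Proof.* Give every variable an *owner*, which is a root that reaches it, and let each root own itself. For each row of $T_v$, build a product of inputs for the variables owned by $v$.

For each state on $X$, we maintain a gate computing the partial solutions with that state, restricted to the variables owned by $X$. The restriction of a partial solution to a shorter prefix is a partial solution. Moreover, a state and a row of the next root determine whether the extension is a partial solution, and what its state is. So the gate of a new state is a union of products, one for each pair of an old state and a row leading to it. This union is disjoint, because the value of each root identifies its row. Factors with no variables are omitted.

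The final states of both sequences are instantiations of $N(A)\cap N(B)$. Hence lines 6 and 7 produce each solution exactly once.

We bound the number of states on $X=(v_1,\dots,v_j)$ in two ways. First, given $\alpha$ and the earlier rows, the possible rows of $v_i$ lie in one $(F\cup\{v_1,\dots,v_{i-1}\})$-class. By (1) with $S'=R$, there are at most $d^{w(X)+2}$ partial solutions.

Second, the remaining rows of each $T_v$ with $v\in U\setminus X$ lie in one $F$-class. By (1), they form at most $d^{t_v(X)+2/r}$ different $(F\cup X)$-classes. A state is determined by naming, for each such $v$, the class of a row agreeing with it. So there are at most $d^{J(X)+2}$ states.

There are at most $d^{|F|}$ choices of $\alpha$, and hence $O_r(d^{\omega+3})$ extensions in total. Checking and sorting them costs $O_r(nd)$ per extension. ∎

The following theorem is proved in Section 4.

**Theorem 1.** There is an absolute constant $C_0$ such that every family of polymatroids $s_v:2^R\to[0,1]$, $v\in R$, has a plan of width at most $r/3+C_0$.

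**Theorem 2.** There is an absolute constant $C$ such that a deterministic circuit for any strictly functional CSP with $r$ roots can be built in time $O_r((n+e)d^{r/3+C})$.

*Proof.* Compute the tables and split them by Proposition 1. For each subproblem, run the algorithm on all plans in lockstep, and keep the circuit that is finished first. There are at most $(r+1)^2r!$ plans. The algorithm is correct for each of them, and Theorem 1 and Proposition 2 bound the time of the fastest. Finally, take the disjoint union over the subproblems. ∎

The factor hidden by $O_r$ is $2^{O(r^23^r)}$. It can be traded for a weaker error term. For $r\ge2$, divide the roots evenly into $p=\lceil\frac12\log_3r\rceil$ groups. For each group, add a variable that ranges over the tuples of values of the group and determines its members. The enlarged problem has $p$ roots and domain size at most $d^{\lceil r/p\rceil}$, and its solutions correspond one-to-one to the original ones. Theorem 2 compiles it in time $(n+e)d^{r/3+O(r/\log r)}$, with no other dependence on $r$.

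## 4 Plans of Small Width

The proof of Theorem 1 has three steps. We pin the roots that have a large influence on the others. We then define a potential $\Phi$ and show that any set of small potential can be ordered cheaply. Finally, we divide the unpinned roots into two sets that both have small potential.

### 4.1 Pinning Influential Roots

Write $f=|F|$, $m=|U|$, $b_v=s_v(F)$ and $\beta=\sum_{v\in U}b_v$.

**Property 2.** The set $F$ can be chosen so that $1000f\le\beta\le m$ and
$$\sum_{v\in U-u}t_v(\{u\})\le1001\qquad\text{for all }u\in U. \tag{2}$$

*Proof.* Start with $F=\emptyset$, and pin a root violating (2) as long as there is one. Each step raises $\beta$ by more than $1001-b_u\ge1000$. Since $b_v\le1$, we always have $\beta\le m$. ∎

Fix this $F$. Each $t_v$ is a polymatroid with values in $[0,1]$. For $X\subseteq U-v$, let $g_v(X)$ be the mean of $t_v(S)$, where $S$ is the set of predecessors of $v$ in a uniformly random ordering of $X+v$.

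**Property 3.** Let $X\subseteq U-v$ and $|X|=j$. Then:

(a) $t_v(X)\le2g_v(X)$;

(b) $(j+1)g_v(X)=t_v(X)+\sum_{u\in X}g_v(X-u)$;

(c) $0\le g_v(X+u)-g_v(X)\le t_v(\{u\})$ for $u\in U\setminus(X+v)$.

*Proof.* For (a), $S$ and $X\setminus S$ have the same distribution, and $t_v$ is subadditive. For (b), condition on the last element of the ordering. For (c), delete $u$ from a random ordering of $X+u+v$, and use monotonicity and subadditivity. ∎

For $X\subseteq U$, define
$$G_{\rm in}(X)=\sum_{v\in X}g_v(X-v),\qquad G_{\rm out}(X)=\sum_{v\in U\setminus X}g_v(X),\qquad J_{\rm in}(X)=\sum_{v\in X}t_v(X-v),$$
$$W(X)=\sum_{v\in X}(1-b_v)-G_{\rm in}(X),\qquad \Phi(X)=W(X)+G_{\rm out}(X).$$

The number $W(X)$ is the mean of $w$ over the orderings of $X$. The terms of $w$ are nonnegative, so

$$X\text{ has an ordering in which every prefix costs at most }W(X). \tag{3}$$

Summing Property 3(b) over $v$ gives, for $|X|=j$,
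$$\sum_{u\in X}G_{\rm out}(X-u)=G_{\rm in}(X)+(j+1)G_{\rm out}(X)-J(X), \tag{4}$$
$$\sum_{u\in X}G_{\rm in}(X-u)=jG_{\rm in}(X)-J_{\rm in}(X).$$
Consequently, the function $\Delta(X)=\sum_{u\in X}(\Phi(X)-\Phi(X-u))$ satisfies
$$\Delta(X)=\sum_{v\in X}(1-b_v)-J_{\rm in}(X)-G_{\rm in}(X)-G_{\rm out}(X)+J(X).$$

By (2) and Property 3(c), adding one root to $X$ changes each of $G_{\rm in}$, $G_{\rm out}$, $J_{\rm in}$ and $J$ by at most $1002$. It therefore changes each of $W$, $\Phi$ and $\Delta$ by at most $L=5000$.

Let $X_j$ be a uniformly random $j$-subset of $U$. Exposing its elements one at a time gives a martingale with differences at most $2L$. So Azuma's inequality yields, for $Z\in\{W,\Phi,\Delta\}$,
$$\Pr\bigl[\,|Z(X_j)-\mathbb E Z(X_j)|\ge y\,\bigr]\le2\exp\bigl(-y^2/(8L^2m)\bigr). \tag{5}$$

### 4.2 Ordering One Side

**Proposition 3.** Let $A\subseteq U$ have $a\ge1$ elements, and let $c>0$ satisfy $\Phi(A)\le3c/2$. Put $x=\max\{0,\,a+1-3c/2\}$. Then $A$ has an ordering in which every prefix costs at most $c+17x^2/a$.

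*Proof.* If $W(A)\le c$, use (3). Otherwise $G_{\rm out}(A)<c/2$. Starting from $X=A$, we remove one root at a time until $W(X)\le c$. This happens at the latest when $X$ is empty. We order the final set by (3), and append the removed roots in reverse order of removal. It remains to choose the removals so that $J$ stays small.

For $X\subseteq A$ with $|X|=j$, put
$$\Psi(X)=(j+1)G_{\rm out}(X)+(a-j)J(X).$$
Then $\Psi(A)\le(a+1)c/2$. By Property 3(a),
$$\Psi(X)\ge\tfrac12(2a+1-j)J(X). \tag{6}$$

Suppose that $W(X)>c$. Then $G_{\rm in}(X)<j-c$, and in particular $j>c$. By monotonicity and Property 3(a), the mean of $J(X-u)$ over $u\in X$ is at most
$$J(X)+J_{\rm in}(X)/j\le J(X)+2G_{\rm in}(X)/j.$$
Together with (4), this shows that the mean of $\Psi(X-u)-\Psi(X)$ is at most $(2a+2-j)G_{\rm in}(X)/j$. Remove a root for which the difference is at most its mean. Since $2a+2\le3c+2x$, the increase of $\Psi$ is at most
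$$\frac{(3c+2x-j)(j-c)}{j}
=\frac c2+\frac{j-3c/2}{3}-\frac{4(j-3c/2)^2}{3j}+\frac{2x(j-c)}{j}
\le\frac c2+\frac{j-3c/2}{3}+2x.$$

At the $i$-th removal, $j=a+1-i$, so $j-3c/2\le x-i$. The increase is then at most $c/2+(7x-i)/3$. The positive terms $(7x-i)/3$ sum to at most $49x^2/6$. Hence every set $X$ visited satisfies
$$\Psi(X)\le\tfrac12(2a+1-j)c+\tfrac{49}{6}x^2.$$
By (6), $J(X)\le c+17x^2/a$. ∎

### 4.3 Balancing the Two Sides

A random bisection has the right potential on average, but (5) only controls it to within order $\sqrt m$. We remove this error by letting the sizes of the two sides vary. Put $z_j=j-m/2$ and $\mu_j=\mathbb E\,\Phi(X_j)$.

**Proposition 4.** There is an absolute constant $C_1\ge0$ such that the following holds for all sufficiently large $m$ and all $\kappa\in[1/10,1]$. The set $U$ can be partitioned into two sets such that each of them, say $X$ with $|X|=j$, satisfies $|z_j|\le m^{2/3}$ and
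$$\Phi(X)\le\mu_j-\kappa z_j-300z_j^2/m+C_1.$$

*Proof.* Let $0\le C_1\le\sqrt m$. No implied constant below depends on $C_1$. For $|X|=j$, put
$$H(X)=\Phi(X)-\mu_j+\kappa z_j+300z_j^2/m-C_1,$$
and call $X$ *bad* if $H(X)>0$. Sums over $j$ range over the sizes with $|z_j|\le m^{2/3}$. Let $p_j$ be the probability that $X_j$ is bad. Put $\varepsilon_j=p_j$ if $z_j\le0$, and $\varepsilon_j=1-p_j$ otherwise.

If $40\sqrt m\le|z_j|\le m^{2/3}$, then $\mathbb EH(X_j)$ has the sign of $z_j$ and absolute value at least $|z_j|/20$. So (5) gives, for all sizes in our range,
$$\varepsilon_j=O\bigl(e^{-\Omega(z_j^2/m)}\bigr). \tag{7}$$

*The effect of removing a root.* Put $\kappa_j=\kappa+300(2z_j-1)/m$, which lies in $[1/20,2]$ for large $m$. Since $|\mu_j-\mu_{j-1}|\le L$, we have $|H(X)-H(X-u)|\le M$, where $M=2L+2$. The mean of $H(X)-H(X-u)$ over $u\in X$ is
$$\delta(X)=\kappa_j+\Delta(X)/j-(\mu_j-\mu_{j-1}).$$
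As $\mathbb E\Delta(X_j)=j(\mu_j-\mu_{j-1})$, the variable $\delta(X_j)$ has mean $\kappa_j$. By (5), its variance is $O(1/m)$.

*Counting the bad sets.* Fix $\lambda>0$ with $\lambda e^{\lambda M}M^2\le1/20$, and define the positive function
$$\varphi(y)=\begin{cases}y+M+1/\lambda,&y\ge-M,\\ e^{\lambda(y+M)}/\lambda,&y<-M.\end{cases}$$
Its derivative is $\min\{1,e^{\lambda(y+M)}\}$. Within distance $M$ of $y$, the second derivative is at most $\lambda e^{\lambda M}\varphi'(y)$ wherever it exists. So Taylor's formula gives
$$\varphi(y)-\varphi(y-\eta)\ge\varphi'(y)(\eta-1/40)\qquad\text{for }|\eta|\le M.$$

Consider the mean over $u\in X$ of $\varphi(H(X))-\varphi(H(X-u))$. If $X$ is bad, this mean equals $\delta(X)$, since $\varphi$ is linear on the relevant interval. If $X$ is not bad, it is at least $-M$, and it is nonnegative unless $\delta(X)<1/40$. By Chebyshev's inequality, $\delta(X_j)<1/40$ has probability $O(1/m)$. Writing $a_j=\mathbb E\varphi(H(X_j))$, we obtain
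$$a_j-a_{j-1}\ge\mathbb E\bigl[\delta(X_j)\mathbf 1_{\rm bad}\bigr]-O(1/m)\ge\kappa_jp_j-O\bigl(\sqrt{\varepsilon_j/m}\bigr)-O(1/m).$$
The second inequality bounds the covariance of $\delta(X_j)$ and $\mathbf 1_{\rm bad}$ by Cauchy–Schwarz. By (7), the error terms sum to $O(1)$. If $\ell$ is the largest size in our range, then
$$\sum_j\kappa_jp_j\le a_\ell+O(1).$$

Now $\varphi(y)\le\max\{y,0\}+O(1)$ and $|H|=O(m)$, while $m\varepsilon_\ell=O(1)$ by (7). Therefore
$$a_\ell\le\mathbb EH(X_\ell)+O(1)=\sum_{z_j>0}\kappa_j-C_1+O(1).$$
Combining the last two displays,
$$C_1\le\sum_{z_j>0}\kappa_j(1-p_j)-\sum_{z_j\le0}\kappa_jp_j+O(1). \tag{8}$$

*Finding the partition.* Suppose that the required partition does not exist. Then every set in our range that is not bad has a bad complement, so $p_{m-j}\ge1-p_j$. By (8) and (7),
$$C_1\le\sum_{z_j>0}(\kappa_j-\kappa_{m-j})\varepsilon_j+O(1)=\sum_{z_j>0}\frac{1200z_j}{m}\,\varepsilon_j+O(1)=O(1).$$
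This is a contradiction once $C_1$ is a large enough absolute constant and $m$ is sufficiently large. ∎

### 4.4 Proof of Theorem 1

We may assume that $m$ exceeds any given absolute constant. Otherwise $r\le1.001m$ is bounded, and the plan that pins all roots suffices.

Let $\tau_i$ be the mean of $t_v(S)$ over all $v\in U$ and all $i$-subsets $S$ of $U-v$. The $\tau_i$ are nondecreasing and lie in $[0,1]$. The corresponding mean of $g_v$ over $j$-subsets is
$$\gamma_j=\frac{\tau_0+\dots+\tau_j}{j+1}.$$
Thus the $\gamma_j$ are nondecreasing, and $j(\gamma_j-\gamma_{j-1})=\tau_j-\gamma_j\le1$. Put $\gamma=\gamma_{\lfloor m/2\rfloor}$ and $\kappa=1-\beta/m-2\gamma$, so that $\kappa\le1$.

*Case 1: $\kappa<1/10$.* Here $1-\beta/m-\gamma<0.55$. For $j\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$,
$$\mathbb EW(X_j)=j(1-\beta/m-\gamma_{j-1})\le0.275m+O(1).$$
By (5), some bisection of $U$ has $W\le0.3m$ on both sides. By (3), there is a plan of width at most $f+0.3m\le r/3$.

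*Case 2: $\kappa\ge1/10$.* For $0<j<m$ we have $z_j\gamma_j\ge z_j\gamma$. Hence
$$\mu_j=j(1-\beta/m)-j\gamma_{j-1}+(m-j)\gamma_j\le\frac{m-\beta}{2}+\kappa z_j+1.$$
Take the partition $(A,B)$ of Proposition 4, and let $z=\bigl||A|-m/2\bigr|$. Define
$$c=\frac m3-f+\frac23(C_1+1)-\frac{200z^2}{m},$$
which is positive for large $m$. Since $\beta\ge3f$, both $\Phi(A)$ and $\Phi(B)$ are at most $3c/2$.

Apply Proposition 3 to each side. For large $m$, we have $a\ge0.4m$ and
$$x\le z+\tfrac32f+300z^2/m\le\tfrac32(z+f).$$
It follows that $17x^2/a\le200(z^2+f^2)/m$. As $f\le m/1000$, the width of the resulting plan is at most
$$f+c+\frac{200(z^2+f^2)}m\le\frac m3+\frac f5+C_1+1\le\frac r3+C_1+1.\qquad∎$$

## 5 A Matching Lower Bound

We now construct problems that behave like Example 1 with $\sigma$ close to $4/3$. They are codes on a complete graph in the sense of Tanner (1981). For $r\ge3$, put
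$$h=\lfloor r/2\rfloor,\qquad\theta_r=\frac{r(r-h)}{2r-h-1}.$$
Since $2h<r+1$, we have $\theta_r>r/3$.

Let $q>2^r$ be prime. A *word* assigns an element of $\mathbb F_q^2$ to each unordered pair from an $r$-element set $R$. Its *view* at $v$ is its restriction to the pairs containing $v$, a vector of dimension $2(r-1)$. Given a subspace $D_v$ of views for each $v$, a *codeword* is a word whose view at every $v$ lies in $D_v$.

**Proposition 5.** There are subspaces $D_v$ of dimension $2r-h-1$ with the following properties.

(a) There are at least $q^{r(r-h)}$ codewords.

(b) For every partition of $R$ into parts of size at most $h$, a codeword is determined by its values on the pairs that meet two different parts.

*Proof.* For each $v$, choose $h-1$ independent uniformly random linear forms on the views at $v$. Consider a nonzero word whose nonzero pairs cover exactly $j\le h$ elements of $R$. All the forms vanish on it with probability $q^{-j(h-1)}$. Up to scalar multiples, there are at most $\binom rjq^{j(j-1)}/(q-1)$ such words. Since
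$$\sum_{j=2}^h\binom rj\frac{q^{j(j-1)-j(h-1)}}{q-1}<1,$$
we can fix forms that exclude all these words. Let $D_v$ be a subspace of codimension exactly $h-1$ in the space of views, contained in the common kernel of the forms at $v$.

The codewords form a space of dimension at least $r(r-1)-r(h-1)$, which proves (a).

For (b), suppose that a codeword vanishes on all pairs meeting two parts. Keep its values inside one part and set the others to zero. Each view is then unchanged or zero, so the result is a codeword. It is supported within at most $h$ elements, and is therefore zero. This holds for every part, and (b) follows by linearity. ∎

The *code problem* has a root $v$ with domain $D_v$ for each $v\in R$, and a variable with domain $\mathbb F_q^2$ for each pair. The variable of a pair $\{u,v\}$ is constrained to equal the corresponding entry of $u$, and also that of $v$. This problem is strictly functional, it has $d=q^{2r-h-1}$, and its solutions correspond to the codewords.

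To analyse a circuit, we use the rectangle method of Bova et al. (2016). A *derivation* of a solution starts at the output. It enters both children of each product gate it meets. At each union gate, it enters one child that contains the restriction of the solution. The *context* of a gate $g$ is the set of restrictions, to the variables outside $g$, of the solutions that have a derivation through $g$. Induction along the path from $g$ to the output shows that

$$\text{any member of }g\text{, combined with any member of its context, is a solution.} \tag{9}$$

**Theorem 3.** For every $r\ge3$ and every prime $q>2^r$, the code problem has at least $d^{\theta_r}>d^{r/3}$ solutions. Every circuit for it, deterministic or not, has at least as many product gates as there are solutions.

*Proof.* The number of solutions is given by Proposition 5(a).

Call a gate *heavy* if its variables include more than $h$ roots, and *light* otherwise. The output is heavy, the inputs are light, and a product gate has at most one heavy child. So the heavy gates of a derivation form a path from the output. This path ends in a product gate $g$ with two light children. The roots of the two children, and the roots outside $g$, form three parts of size at most $h$.

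Suppose that two solutions have derivations through $g$. Let $u$ and $v$ be roots in different parts. By (9) and the definition of a product gate, there is a solution taking $u$ from the first solution and $v$ from the second. Hence the two codewords are equal on $\{u,v\}$. By Proposition 5(b), the two solutions coincide. So different solutions lead to different gates $g$. ∎

## 6 Beyond Binary Functional Constraints

### 6.1 Non-functional Constraints

Let $K\subseteq R$. We say that $K$ *covers* the non-functional constraints if each of them has a variable in $N(K)$. The next theorem shows that each covering root contributes $1$ to the exponent, while each other root still contributes $1/3$.

**Theorem 4.** Consider binary CSPs with $r$ roots, of which $k$ given roots cover the non-functional constraints.

(a) A deterministic circuit can be built in time $O_r((n+e)d^{\,k+(r-k)/3+C})$, with $C$ an absolute constant.

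(b) If $r-k\ge3$, then for infinitely many $d$ there is such a CSP for which every circuit has at least $d^{\,k+(r-k)/3}$ gates.

*Proof.* (a) Enumerate the values of the covering set $K$, propagate them to $N(K)$, and check the constraints inside $N(K)$. Every constraint with exactly one variable in $N(K)$ becomes a domain restriction. No arc leaves $N(K)$, so the remaining problem has the root set $R\setminus N(K)$, of size at most $r-k$. It is strictly functional, and Theorem 2 applies.

(b) Take the code problem on $r-k$ roots, which we call *old*. Add $k$ *new* roots, each with $d$ values. Join each new root to every other root by a random constraint that allows each pair of values independently with probability $1/2$. The new roots cover the non-functional constraints.

Let $\ell=\lceil3\log_2d\rceil$. The probability that some random constraint contains a full $\ell\times\ell$ rectangle is at most $r^2d^{2\ell}2^{-\ell^2}$, which tends to zero as $q$ grows. Each combination of a codeword and values of the new roots is a solution with probability at least $2^{-r^2}$. So, with probability at least $2^{-r^2-1}$, at least a $2^{-r^2-1}$ fraction of the combinations are solutions. For large $q$, we can therefore fix constraints with no such rectangle and with $\Omega_r(d^{\,k+\theta_{r-k}})$ solutions.

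Define heavy and light gates as in Theorem 3, counting only old roots. A root is *wide inside* a gate if it takes at least $\ell$ values in the set computed there. It is *wide outside* the gate if it takes at least $\ell$ values in the context. By (9), if a new root is wide on one side of a gate, then no root is wide on the other side. By Proposition 5(b), the values of all old roots outside a light gate determine the codeword, and so do those of all old roots inside a heavy gate.

Fix a derivation for each solution. We charge the solution to a wire, that is, to a gate together with one of its children.

*Case 1: some light gate of the derivation has a new root wide inside it.* Choose such a gate $g$ with no such gate below it in the derivation. It is not an input. It is not a product either, since the root would be wide inside a child. So $g$ is a union. Charge the wire to its child $g'$ in the derivation. No root is wide outside $g$, and no new root is wide inside $g'$.

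Otherwise, let $g$ be the lowest heavy gate of the derivation with no new root wide outside it. The output is such a gate, so $g$ exists.

*Case 2: $g$ has two light children.* Charge either wire below $g$. As in Theorem 3, $g$ determines the codeword. No new root is wide outside $g$ or inside either child.

*Case 3: the derivation continues from $g$ to a heavy child $g'$.* Charge that wire. Some new root is wide outside $g'$, so no root is wide inside $g'$. Every new root not in $g'$ lies outside $g$ or in a light child of a product gate $g$, and it is not wide there.

In each case, the wire leaves fewer than $\ell$ values for each new root, and at most $\ell^{r-k}$ codewords. Hence it is charged at most $\ell^r$ times per case. A circuit with $s$ gates has at most $2s$ wires, so
$$6s\ell^r=\Omega_r(d^{\,k+\theta_{r-k}}).$$
Since $\theta_{r-k}>(r-k)/3$ and $\ell=O(\log d)$, the claim follows for large $q$. ∎

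### 6.2 Non-binary Constraints and Submodular Width

Consider a CSP with $r$ table constraints of arbitrary arity, each with at most $d$ rows. Introduce a root for each table, whose value is a row and determines the variables of that table. The result is a strictly functional binary CSP with the same number of solutions, so Theorem 2 applies to it.

There is also a structural consequence. A *tree decomposition* of a hypergraph is a tree of vertex sets, called bags, such that each edge lies in some bag and the bags containing any given vertex form a subtree. The *submodular width* (Marx 2013) is the least $\omega$ with the following property: for every polymatroid $\rho$ on the vertices that is at most $1$ on each edge, some tree decomposition has $\rho\le\omega$ on every bag. As usual, isolated vertices are excluded.

**Corollary 1.** For $r\ge3$, the largest submodular width of a hypergraph with $r$ edges lies between $\theta_r>r/3$ and $r/3+C_0+1$.

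*Proof.* For the upper bound, call the edges $N_v$, $v\in R$. Given $\rho$, apply Theorem 1 to the polymatroids $s_v(S)=\rho(N_v\cap N(S))$. List $A$, followed by $B$ in reverse, as $u_1,\dots,u_m$. The bags
$$N(F)\cup N_{u_i}\cup\bigl(N(\{u_1,\dots,u_{i-1}\})\cap N(\{u_{i+1},\dots,u_m\})\bigr)$$
form a path decomposition. If $m=0$, use the single bag $N(F)$.

The $i$-th bag is contained in $N_{u_i}\cup Y$, where $Y=N(F)\cup(N(X)\cap N(U\setminus X))$ for a prefix $X$ of $A$ or $B$. Add the edges of $X$ to $N(F)$ one at a time. Submodularity gives $\rho(Y)\le|F|+w(X)$. Add instead the sets $N_v\cap N(F\cup X)$ for $v\in U\setminus X$. This gives $\rho(Y)\le|F|+J(X)$. So the value of every bag is at most the width of the plan plus $1$.

For the lower bound, take the pairs from $R$ as vertices. The edge of $v$ consists of the pairs containing $v$. Let $\rho(Y)$ be the dimension of the projection of the code onto $Y$, divided by $2r-h-1$. This is a polymatroid that is at most $1$ on each edge.

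In any tree decomposition, assign each $v$ to a bag containing its edge. Some bag has the property that each component left by its removal is assigned at most $h$ elements of $R$. Partition $R$ according to these components, with singleton parts for the elements assigned to the bag itself. The bag contains every pair that meets two parts. By Proposition 5, its value is at least $\theta_r$. ∎

## 7 Related Work

### 7.1 Functional Constraints in CSP

Root sets and strictly functional problems were defined by David (1995), whose pivot consistency makes every consistent instantiation of the roots extensible to a solution. Zhang and Yap (2010) obtained a simpler and faster reduction by substitution. Both methods also allow non-functional constraints, and both leave the problem on the roots to search. Our question concerns that remaining problem. The merging of states in Figure 1 is a form of bucket elimination (Dechter 1999).

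### 7.2 Width Measures

Every variable shared between tables lies in at least two of them. Giving each table weight $1/2$ therefore fractionally covers the shared variables. The results of Grohe and Marx (2014) and Atserias et al. (2013) then give the exponent $r/2$ for $r\ge2$, and Olteanu and Závodný (2015) turn this bound into a deterministic circuit. We know of no smaller previous coefficient of $r$ that holds for all instances.

In the other direction, the line graph of the complete graph on $r$ vertices has treewidth $r^2/4+O(r)$ (Harvey and Wood 2015). With uniform vertex weights, this gives hypergraphs with $r$ edges and submodular width $r/4-O(1)$. Corollary 1 closes the gap between these bounds up to an additive constant.

Marx (2013) introduced submodular width and the idea of choosing different decompositions for different parts of the data. Abo Khamis et al. (2017) and Abo Khamis and Chen (2026) give evaluation algorithms whose exponent is essentially this width. They do not bound the width in terms of $r$, and they do not directly support exact counting. Our unions are disjoint because only the input tables are split. Lanzinger (2026) approximates submodular width within a factor $3/2$ by a measure based on cuts. Bringmann and Gorbachev (2026) give extremal bounds for graphs in terms of treewidth. Averaging an entropy bound over a random ordering, as in our definition of $g_v$, is an established device; see Radhakrishnan (1997).

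### 7.3 Circuit Lower Bounds and Algebraic Algorithms

Linear codes were used for DNNF lower bounds by Mengel (2016). Berkholz and Vinall-Smeeth (2023, 2025) prove lower bounds for the circuits of Definition 2. Their 2025 bounds have exponent linear in the treewidth for bounded arity, and proportional to the fourth root of the submodular width in general. The random constraints without large rectangles in Theorem 4 are taken from their work. Their bounds apply to every hypergraph. Ours apply to particular instances and determine the extremal exponent up to an additive constant.

Algorithms that use subtraction are not subject to such lower bounds. In particular, recent algebraic methods count the solutions of sparse CSPs in subexponential time (Gaspers 2026). We do not claim that $d^{r/3}$ is the best possible running time for deciding satisfiability or for counting.

## 8 Conclusion

We have determined, up to an additive constant in the exponent, the worst-case circuit size of a CSP in terms of its roots. For a strictly functional problem the exponent is $r/3+O(1)$, so the solutions can be represented in roughly the cube root of the search space left by substitution. When $k$ roots cover the non-functional constraints and at least three other roots remain, it is $k+(r-k)/3+O(1)$.

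The upper bound rests on a statement about polymatroids, which also gives the largest submodular width of a hypergraph with $r$ edges up to an additive constant. Our constant is too large to improve on $r/2$ for small $r$, and the exact exponent for each $r$ remains open.

## References

Abo Khamis, M. and Chen, H. 2026. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624.

Abo Khamis, M., Ngo, H. Q., and Suciu, D. 2017. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *PODS*.

Atserias, A., Grohe, M., and Marx, D. 2013. Size bounds and query plans for relational joins. *SIAM Journal on Computing* 42, 4.

Berkholz, C. and Vinall-Smeeth, H. 2023. A dichotomy for succinct representations of homomorphisms. In *ICALP*.

Berkholz, C. and Vinall-Smeeth, H. 2025. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438.

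Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. In *IJCAI*.

Bringmann, K. and Gorbachev, E. 2026. Separations between submodular-like graph widths. arXiv:2611.17307.

David, P. 1995. Using pivot consistency to decompose and solve functional CSPs. *Journal of Artificial Intelligence Research* 2.

Dechter, R. 1999. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence* 113.

Gaspers, S. 2026. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

Grohe, M. and Marx, D. 2014. Constraint solving via fractional edge covers. *ACM Transactions on Algorithms* 11, 1.

Harvey, D. J. and Wood, D. R. 2015. Treewidth of the line graph of a complete graph. *Journal of Graph Theory* 79, 1.

Huang, J. and Darwiche, A. 2007. The language of search. *Journal of Artificial Intelligence Research* 29.

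Lanzinger, M. 2026. Cuts and gauges for submodular width. arXiv:2604.22663.

Marx, D. 2013. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM* 60, 6.

Mengel, S. 2016. Parameterized compilation lower bounds for restricted CNF-formulas. In *SAT*.

Olteanu, D. and Závodný, J. 2015. Size bounds for factorised representations of query results. *ACM Transactions on Database Systems* 40, 1.

Radhakrishnan, J. 1997. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A* 77, 1.

Tanner, R. M. 1981. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory* 27, 5.

Zhang, Y. and Yap, R. H. C. 2010. Solving functional constraints by variable substitution. *Theory and Practice of Logic Programming*; arXiv:1006.3215.
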